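# The Cost of Blind Multiplexing in Asynchronous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of players must run a program of $d$ consecutive phases. Only the steps of an unknown subset of the players are useful, and nobody can tell when a phase has ended. Awerbuch, Nisgav and Patt-Shamir met this problem in asynchronous recommendation systems, and solved it by *randomized multiplexing*: each step goes to a random phase. This multiplies the work by $O(d)$. We ask how far this overhead can be reduced by rules that treat the phases as black boxes, against an oblivious adversary. Suppose that a fixed fraction $\alpha\in(0,1)$ of the steps is useful, and that the players share a step counter and random coins. We prove that the optimal worst-case overhead is $d^{\tau-1+o(1)}$, where $\tau$ does not depend on $\alpha$ and $16/13\le\tau<1.95$. Thus randomized multiplexing can be beaten by a polynomial factor, but a polynomial overhead remains even if 99% of the steps are useful. The worst-case overhead is $\Omega(d/\log d)$ with private coins only, and $(1-o(1))d$ is unavoidable if the useful steps may be arbitrarily sparse.

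## 1 Introduction

Many distributed algorithms proceed in phases, each using the output of the one before. In a synchronous system, a clock tells the players when to move on. In an asynchronous system, they usually move on when they see that the phase is complete. Sometimes neither option is available. In a recommendation system, for example, a phase is complete *for a given taste* once enough players of that taste have worked on it, and these players do not know each other.

Awerbuch, Nisgav and Patt-Shamir [3] faced this difficulty when adapting the algorithm of [2] to asynchronous schedules. They introduced a general construct, `rmux`, which runs all phases at once and gives each step to an independently chosen phase. The outputs then stabilize one after another. With $d$ phases, only about one step in $d$ goes to the phase that needs it. In their algorithm the phases are the levels of a tree, and the loss is a factor of $O(\log n)$ for $n$ players. They propose the construct as a method of independent interest. In this paper we study the limits of the method.

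**Existing work.** We know of no previous bounds on the overhead other than the trivial lower bound and the $O(d)$ achieved by `rmux`. Related problems have been studied under different assumptions:

- *Feedback.* Robust simulations of parallel algorithms, starting with [9], keep track of completed work. They rely on the processors being able to see what has been done.
- *Memory.* Our problem can be viewed as sending $d$ packets over a lossy channel, without acknowledgments, to a receiver that drops packets arriving out of order. Codes for oblivious deletions (e.g., [8]) let the receiver store the whole transmission.
- *Deterministic senders.* The closest result is by Gupta, Guruswami and Singhal [7]. They show that if an $n$-bit message is to be decoded in order, in one pass and with $s\ge\log n$ bits of memory, despite a constant fraction of errors, then its encoding has length $\Omega(n^2/s)$. Their encoder is deterministic, and their adversary uses its knowledge of the transmission.

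**Our contribution.** We call a multiplexer *blind* if its choice of a phase does not depend on the results of the phases. It may depend on the step number and on random coins. As in [3], the adversary is oblivious: it fixes the useful steps without seeing the coins. The *overhead* is the number of useful steps the multiplexer needs, divided by the number that the program needs (see Section 2).

One might expect the overhead to be either about $d$, as suggested by [7], or polylogarithmic, as it is when steps are lost independently at random. Our main result shows that it is neither.

**Theorem 1.** *There is a constant $\tau$ with $16/13\le\tau<1.95$ such that the following hold for every fixed $\alpha\in(0,1)$, as $d\to\infty$.*

*(a) Every $d$-phase program has a blind multiplexer, using a step counter and shared coins, that tolerates density $\alpha$ with overhead at most $d^{\tau-1+o(1)}$.*

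*(b) If the phases have equal lengths, then every blind multiplexer that tolerates density $\alpha$ has overhead at least $d^{\tau-1-o(1)}$.*

*The $o(1)$ terms do not depend on the lengths of the phases.*

Part (a) uses two things that `rmux` does not need: shared coins, and a lower bound on the density of useful steps. Both are necessary.

**Theorem 2.** *Fix $\alpha\in(0,1)$, and let all $d$ phases have length $B$. A blind multiplexer that tolerates density $\alpha$, and whose choices at different steps are independent, has overhead $\Omega(d\cdot\min\{1,B/\log d\})$.*

**Theorem 3.** *Fix $\eta\in(0,1)$, let $d$ be sufficiently large, and let all $d$ phases have length $B$. For every sufficiently long blind multiplexer, there is a set of $\lfloor(1-\eta)Bd^2\rfloor$ useful steps on which it finishes with probability less than $1/2$.*

We do not determine the exact value of $\tau$. We also stress that these results concern multiplexing as a general method. They are not bounds on preference reconstruction itself, where an algorithm may use the posted grades to decide what to do next.

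**Organization.** Section 2 gives the model. Section 3 proves the lower bound with exponent $16/13$. Section 4 constructs a multiplexer that beats `rmux` and completes the proof of Theorem 1. Section 5 proves Theorems 2 and 3.

## 2 Preliminaries

**Model.** A *program* has $d$ phases, with positive integer lengths $B_1,\dots,B_d$ and total length $W=\sum_aB_a$. Phase $a$ is complete once it has received $B_a$ useful steps after the completion of phase $a-1$. Other steps have no effect.

An assignment of $T$ steps to phases is a word $w\in[d]^T$. Let $S\subseteq[T]$ be the set of useful steps. Its *density* is $|S|/T$. We say that $w$ *finishes on* $S$ if $1^{B_1}2^{B_2}\cdots d^{B_d}$ is a subsequence of $w|_S$, the restriction of $w$ to $S$.

A *(blind) multiplexer* of length $T$ is a random word in $[d]^T$, with any distribution. It *tolerates density* $\alpha$ if, for every fixed $S$ of density at least $\alpha$, it finishes on $S$ with probability at least $1/2$. Its *overhead* is then $\alpha T/W$. For example, `rmux` with equal allocations is a uniformly random word. It needs $dW$ useful steps in expectation, so it achieves overhead $O(d)$.

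**Comments.** In the setting of [3], $S$ consists of the steps taken by the players of one taste. Every oblivious schedule determines such a set, so our upper bound holds for all oblivious schedules. Conversely, suppose that each step is taken by a different player. Then every set $S$ can occur, and every rule that ignores the results of the phases defines a random word. If the players use only their own coins, the letters of this word are independent.

**Notation.** We write $[d]=\{1,\dots,d\}$, $\log$ for the binary logarithm, and $\ln$ for the natural one. A *unit program* has $B_a=1$ for all $a$. We denote by $T_\alpha(d)$ the least length of a multiplexer that tolerates density $\alpha$ for the unit program with $d$ phases. It is nondecreasing in $d$, since surplus letters can be renamed. Programs in Sections 3 and 4 are unit programs, except in the proof of Theorem 1. Hidden constants may depend on $\alpha$.

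### 2.1 Building Block: Repetition

The success probability can be amplified at a small cost in density.

**Lemma 1.** *Suppose that a random word finishes with probability at least $p$ on every set of density at least $\alpha$, and let $\alpha'>\alpha$. Then the concatenation of $R$ independent copies fails with probability at most $e^{-p(\alpha'-\alpha)R}$ on every set of density at least $\alpha'$.*

**Proof:** Such a set has density at least $\alpha$ in at least $(\alpha'-\alpha)R$ of the copies. It suffices that one of these copies finishes. ∎

## 3 A Polynomial Lower Bound

In this section we construct a random dense set $S$ on which no short word is likely to finish.

**Main ideas.** The adversary does not know on which time scales the multiplexer repeats its letters, so it must attack all $\log T$ scales. It could delete each dyadic interval of steps independently with probability $\varepsilon$. This is fractal percolation, which is known to obstruct directed paths in the plane [4]. However, to keep the density constant we would need $\varepsilon=O(1/\log T)$.

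Instead, we *mark* intervals with constant probability, and delete a step only if it lies in noticeably more marked intervals than the average step. Few steps are deleted. We then show, by induction on the scale, that a letter occurring $n$ times acts as an obstacle of strength proportional to $n^{-3}$. Joining two intervals helps the word slightly, and the chance that their union is marked cancels this gain.

### 3.1 The Adversary

Identify $2^k$ steps, in order, with the leaves of a complete binary tree of height $k$. Mark each internal node independently with probability $1/32$. For a node $v$ and an integer $m$, define
$$S_v(m)=\{\text{leaves }t\text{ below }v:\ \text{the path from }v\text{ to }t\text{ has at most }m\text{ marked nodes}\}.$$
The path includes $v$, and $S_v(m)$ is empty for $m<0$. The adversary uses $S_{\rm root}(m)$ with $m$ slightly larger than $k/32$.

### 3.2 Analysis

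Let $\kappa=2/105$ and $\gamma=1/128$. The first lemma bounds the gain from joining two intervals.

**Lemma 2.** *Let $f,f_1,f_2$ be nonnegative step functions on $[x,y]$ such that $f\le s^4f_1+(1-s)^4f_2$ for all $s\in[0,1]$. Let $\Pi_1,\Pi_2$ be independent Poisson processes on $[x,y]$ with intensities $f_1,f_2$. Then*
$$\Pr[\text{no point of }\Pi_1\text{ is to the left of a point of }\Pi_2]\le\exp\Big(\kappa-\int_x^yf\Big).$$

**Proof:** Let $q(z)$ be the probability of this event for the processes restricted to $[x,z]$. Let $p(z)$ be the probability that $\Pi_1$ has no point in $[x,z]$. Then $0<p\le q$ and $p(x)=q(x)=1$. A new point of $\Pi_2$ destroys the event exactly when $\Pi_1$ already has a point. Hence, except at finitely many $z$,
$$p'=-f_1p,\qquad q'=-f_2(q-p).$$
Put $u=1-p/q\in[0,1)$. Then $(\ln q)'=-uf_2$ and $u'=(1-u)(f_1-uf_2)$.

The function $U(s)=(1-s)^3/(1+s+s^2+s^3)$ is a decreasing bijection of $[0,1]$, and it satisfies $U(s)(1-s^4)=(1-s)^4$. Let $s(\cdot)$ be its inverse, and define
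$$\Phi(u)=\int_0^u\frac{s(v)^4}{1-v}\,dv.$$
With $s=s(u)$, we get
$$\big(\Phi(u)-\ln q\big)'=s^4(f_1-uf_2)+uf_2=s^4f_1+(1-s)^4f_2\ge f.$$
Since $u(x)=0$, integration gives $\ln q(y)\le\Phi(1)-\int_x^yf$.

It remains to bound $\Phi(1)$. Writing $r=s(1-s)\le1/4$, we have $1-s^4-(1-s)^4=4r-2r^2\ge7r/2$. Changing the order of integration,
$$\Phi(1)=\int_0^14s^3\int_0^{U(s)}\frac{dv}{1-v}\,ds\le\int_0^1\frac{4s^3U(s)}{1-U(s)}\,ds=\int_0^1\frac{4s^3(1-s)^4}{1-s^4-(1-s)^4}\,ds.$$
This is at most $\frac87\int_0^1s^2(1-s)^3\,ds=\frac87\cdot\frac1{60}=\kappa$. ∎

Now fix a word $w\in[d]^{2^k}$. For a node $v$ with $|v|$ leaves below it, and a letter $a$, define
$$n_v(a)=\frac{|v|}{d}+\#\{t\text{ below }v:\ w_t=a\}.$$
The first term serves only to make $n_v(a)$ positive. Let $\theta_v$ be the step function equal to $n_v(a)^{-3}$ on $(a-1,a]$. If $v$ has left child $v_1$ and right child $v_2$, then $n_v=n_{v_1}+n_{v_2}$. By Hölder's inequality,
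$$1=s+(1-s)\le\big(s^4n_{v_1}^{-3}+(1-s)^4n_{v_2}^{-3}\big)^{1/4}(n_{v_1}+n_{v_2})^{3/4}.$$
That is,
$$\theta_v\le s^4\theta_{v_1}+(1-s)^4\theta_{v_2}\qquad\text{for all }s\in[0,1].\tag{1}$$
In particular, $\theta_v\le\min\{\theta_{v_1},\theta_{v_2}\}$.

For integers $0\le x\le y\le d$, say that a set $S$ *crosses* $(x,y]$ if $x+1,\dots,y$ is a subsequence of $w|_S$. The following is the key lemma.

**Lemma 3.** *For every node $v$, every integer $m$, and all integers $0\le x\le y\le d$,*
$$\Pr\big[S_v(m)\text{ crosses }(x,y]\big]\le e^{\gamma(1-I)},\qquad\text{where } I=256^{-m}\int_x^y\theta_v .$$

**Proof:** We use induction on the height of $v$. The claim is trivial if $I\le1$, so assume $I>1$. In particular $x<y$. If $v$ is a leaf, a crossing requires $m\ge0$ and $w_v=y=x+1$. These conditions imply $I\le1$, so the probability is zero.

Let $v$ be internal, and condition on whether it is marked. Put $m'=m-1$ if it is marked and $m'=m$ otherwise, and let $\lambda=\gamma\cdot256^{-m'}$. Then $S_v(m)$ is the union of the independent sets $S_1=S_{v_1}(m')$ and $S_2=S_{v_2}(m')$. We claim that
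$$\Pr\big[S_1\cup S_2\text{ crosses }(x,y]\big]\le\exp\Big(2\gamma+\kappa-\lambda\int_x^y\theta_v\Big).\tag{2}$$

To prove (2), we may assume $\lambda\int_x^y\theta_v>2\gamma$. Choose reals $x<x'<y'<y$ with
$$\lambda\int_x^{x'}\theta_v=\lambda\int_{y'}^y\theta_v=\gamma.$$
Let $Z_1$ be the largest integer $z\in[x,y]$ such that $S_1$ crosses $(x,z]$. Let $Z_2$ be the smallest integer $z\in[x,y]$ such that $S_2$ crosses $(z,y]$. These variables are independent, and $S_1\cup S_2$ crosses $(x,y]$ exactly when $Z_1\ge Z_2$.

For real $z\in[x',y']$, the induction hypothesis for $(x,\lceil z\rceil]$ and the inequality $\theta_{v_1}\ge\theta_v$ give
$$\Pr[Z_1\ge z]\le\exp\Big(\gamma-\lambda\int_x^z\theta_{v_1}\Big)\le\exp\Big(-\lambda\int_{x'}^z\theta_{v_1}\Big).$$
Symmetrically, $\Pr[Z_2\le z]\le\exp(-\lambda\int_z^{y'}\theta_{v_2})$.

Take independent Poisson processes $\Pi_1,\Pi_2$ on $[x',y']$ with intensities $\lambda\theta_{v_1},\lambda\theta_{v_2}$. Let $F_1=\min(\Pi_1\cup\{y'\})$ and $F_2=\max(\Pi_2\cup\{x'\})$. Let $\bar Z_i$ be the point of $[x',y']$ nearest to $Z_i$. The two tail bounds say that $\bar Z_1$ is stochastically at most $F_1$, and that $\bar Z_2$ is stochastically at least $F_2$. By independence, (1) and Lemma 2,
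$$\Pr[Z_1\ge Z_2]\le\Pr[\bar Z_1\ge\bar Z_2]\le\Pr[F_1\ge F_2]\le\exp\Big(\kappa-\lambda\int_{x'}^{y'}\theta_v\Big).$$
This proves (2).

Finally, we average over the mark of $v$. The quantity $\lambda\int_x^y\theta_v$ equals $256\gamma I$ if $v$ is marked, and $\gamma I$ otherwise. Since $I>1$, the crossing probability is at most
$$e^{2\gamma+\kappa-\gamma I}\Big(\frac{31}{32}+\frac{e^{-255\gamma}}{32}\Big)\le e^{\gamma(1-I)}\exp\Big(\gamma+\kappa-\frac{1-e^{-255\gamma}}{32}\Big).$$
The last factor is less than 1, because $\gamma+\kappa<0.0269$, while $e^{-255/128}<0.137$ and $0.863/32>0.0269$. ∎

We can now state the lower bound for unit programs.

**Theorem 4.** *For every fixed $\alpha\in(0,1)$, we have $T_\alpha(d)\ge d^{16/13}\,2^{-O(\sqrt{\log d})}$.*

**Proof:** Consider a multiplexer of length $T$ that tolerates density $\alpha$. Let $k=\lceil\log T\rceil$, and pad its words arbitrarily to length $2^k$. Put
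$$m=\Big\lceil\frac k{32}+\sqrt{\frac k2\ln\frac2{1-\alpha}}\Big\rceil,\qquad S=S_{\rm root}(m)\cap[T],$$
where the marks are independent of the multiplexer. By Hoeffding's inequality, each step of $[T]$ is missing from $S$ with probability at most $(1-\alpha)/2$. By Markov's inequality, $|S|\ge\alpha T$ with probability at least $1/2$. The multiplexer therefore finishes on $S$ with probability at least $1/4$, and so does some fixed word $w$.

For this word, $\sum_an_{\rm root}(a)=2^{k+1}$, so convexity gives $\int_0^d\theta_{\rm root}\ge d^4/2^{3k+3}$. Lemma 3 now yields
$$256^{-m}\,d^4\,2^{-3k-3}\le1+128\ln4.$$
Hence $4\log d\le3k+8m+O(1)=\frac{13}4k+O(\sqrt k)$, and the theorem follows. ∎

## 4 Subquadratic Multiplexing

In this section we build multiplexers from small pieces called gates. We exhibit a gate that beats `rmux`, and then show that gates achieve the optimal exponent.

A *gate* of size $M\ge2$ is a random pair $(\ell,w)$, where $\ell$ is a positive integer and $w\in[\ell]^M$. It *finishes on* $S\subseteq[M]$ if $1,\dots,\ell$ is a subsequence of $w|_S$. It is *fair* if it finishes on every $S$ with probability at least $|S|/M$. Its *rate* is $\mathbb E[\log\ell]/\log M$. A fair gate always finishes on $[M]$, so it has $\ell\le M$. We define
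$$\sigma=\sup\{\text{rate of }G:\ G\text{ is a fair gate}\},\qquad\tau=1/\sigma.$$

**Main ideas.** Fairness is preserved under composition, so it is enough to find one fair gate of rate above $1/2$. There are two natural ways to get a rate of about $1/2$ with $M=2^k$.

The first is to guess the density and run `rmux` on about $\sqrt M$ letters. The second is to double a one-letter word $k$ times, each time choosing at random between a series and a parallel connection, as in the relay networks of Moore and Shannon [10]. In the first construction $\log\ell$ typically differs from $k/2$ by $O(1)$, and in the second by about $\sqrt k$. We keep the better half of the series-parallel words, and let `rmux` replace the worse half. The gain of order $\sqrt k$ outweighs the constant loss.

### 4.1 The Algorithm

**Series-parallel words.** Each pattern $\pi\in\{\wedge,\vee\}^k$ defines a word $u_\pi$ of length $2^k$ on $\ell_\pi$ letters, where $\log\ell_\pi$ is the number of $\wedge$'s in $\pi$. The empty pattern gives the word $1$. The word $u_{\pi\vee}$ consists of two copies of $u_\pi$. The word $u_{\pi\wedge}$ also consists of two copies of $u_\pi$, but with $\ell_\pi$ added to every letter of the second.

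**The basic gate.** The following gate has size $M=2^{41}$.

```
GATE
(1) With probability 0.49:
    Choose π uniformly among the patterns of length 41
    with at least 21 ∧'s. Return (ℓ_π, u_π).
(2) With probability 0.51:
    (2a) Choose j uniformly from {1, ..., 2^40}.
    (2b) Let ℓ = ⌊0.9·√j⌋ if j > 2^24, and ℓ = 1 otherwise.
    (2c) Choose w uniformly among the words in [ℓ]^M that contain
         1, ..., ℓ as a subsequence. Return (ℓ, w).
```

Step 2c is `rmux` conditioned on finishing on $[M]$. Such conditioning never lowers the probability of finishing on a set $S$, because a word that finishes on $S$ also finishes on $[M]$.

**Composition.** Let $(\ell,w)$ and $(\ell',w')$ be independent gates of sizes $M$ and $M'$. Their *composition* has $\ell\ell'$ letters and consists of $M'$ blocks of $M$ steps. Step $t$ of block $i$ gets the letter $(w'_i-1)\ell+w_t$. The multiplexer for $d$ phases is obtained from a gate $G$ as follows.

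```
Algorithm MUX(G, h, R, d)
Repeat R times, independently:
(1) Compose h independent copies of G.
(2) Replace every letter larger than d by 1.
(3) Append the resulting word to the output.
```

### 4.2 Analysis

We first analyze GATE, and then show that $T_\alpha(d)=d^{\tau+o(1)}$. The counting argument in the next lemma is the one used for order shattering [1].

**Lemma 4.** *For every $S\subseteq[2^k]$, at least $|S|$ of the $2^k$ pairs $(\ell_\pi,u_\pi)$ finish on $S$.*

**Proof:** The case $k=0$ is clear. For $k>0$, let $A_1$ and $A_2$ be the sets of patterns of length $k-1$ that finish on the part of $S$ in the first and in the second half, respectively. If $\pi\in A_1\cup A_2$, then $\pi\vee$ finishes on $S$. If $\pi\in A_1\cap A_2$, then so does $\pi\wedge$. This gives $|A_1|+|A_2|$ patterns, which is at least $|S|$ by induction. ∎

**Lemma 5.** *GATE is fair, and its rate exceeds $21.04/41$. Hence $\tau<1.95$.*

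**Proof:** Let $S$ have density $\rho$. Step 1 chooses among exactly half of the patterns. By Lemma 4, it fails with probability at most $2(1-\rho)$.

In Step 2, suppose that $j\le|S|$. If $j\le2^{24}$, the word always finishes. Otherwise it fails with probability at most $\Pr[\mathrm{Bin}(j,1/\ell)<\ell]$. The mean $\mu=j/\ell$ satisfies $\mu>4500$ and $\ell\le0.81\mu$. By the Chernoff bound, the failure probability is at most $e^{-0.19^2\mu/2}<2^{-100}$.

If $\rho\le1/2$, then $j\le|S|$ with probability $2\rho$, so the gate finishes with probability at least $0.51\cdot2\rho\,(1-2^{-100})\ge\rho$. If $1/2<\rho<1$, it fails with probability at most $0.98(1-\rho)+2^{-100}$. This is at most $1-\rho$, because $1-\rho\ge2^{-41}$. If $\rho=1$, it never fails. Thus the gate is fair.

We turn to the rate. Since $\binom{40}{20}=137{,}846{,}528{,}820>2^{37}$, the mean of $\log\ell$ in Step 1 is
$$2^{-40}\sum_{i\ge21}i\binom{41}i=41\cdot2^{-40}\sum_{i\ge20}\binom{40}i=41\Big(\frac12+2^{-41}\binom{40}{20}\Big)>23.06.$$
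In Step 2, the inequality $N!\ge(N/e)^N$ gives $\mathbb E\log j\ge40-\log e>38.55$. For $j>2^{24}$ we have $\ell\ge0.899\sqrt j$, so $\log\ell\ge\frac12\log j-0.16$. The other values of $j$ have total probability $2^{-16}$ and satisfy $\log\ell\ge\frac12\log j-12$. So the mean of $\log\ell$ in Step 2 exceeds $19.11$. Altogether,
$$\mathbb E\log\ell>0.49\cdot23.06+0.51\cdot19.11>21.04.\qquad∎$$

**Lemma 6.** *The composition of two fair gates is fair.*

**Proof:** Fix $S$. Call a block *good* if $(\ell,w)$ finishes on the part of $S$ in that block. The expected fraction of good blocks is at least the density of $S$. Given $(\ell,w)$, the gate $(\ell',w')$ finishes on the set of good blocks with probability at least their fraction. When it does, the composition finishes on $S$. ∎

**Lemma 7.** *Fix $\eta\in(0,\sigma)$. For every sufficiently large $M$, there is a multiplexer of length $M$ for $d=\lceil M^{\sigma-\eta}\rceil$ phases that fails with probability at most $M^{-2}$ on every set of density at least $\eta$.*

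**Proof:** Fix a fair gate $G$ of rate above $\sigma-\eta/2$, and let $M_0$ be its size. Let $h$ be the largest integer with $M_0^h\le M/\log^2M$, and let $R=\lfloor M/M_0^h\rfloor\ge\lfloor\log^2M\rfloor$. Run MUX$(G,h,R,d)$, and pad the output to length $M$.

The logarithm of the number of letters produced in Step 1 of MUX is a sum of $h$ independent, identically distributed, bounded variables. Also, $h\log M_0=(1-o(1))\log M$. By the law of large numbers, for large $M$ there are at least $d$ letters with probability at least $1-\eta/8$. By Lemma 6, each of the $R$ words therefore finishes with probability at least $\eta/8$ on every set of density at least $\eta/4$.

The padding has length $o(M)$, so a set of density at least $\eta$ has density at least $\eta/2$ in the unpadded part. By Lemma 1, the failure probability is at most $e^{-\eta^2R/32}\le M^{-2}$. ∎

The next theorem says that gates are optimal at every density. The reason is that a better multiplexer, even one that works only on very dense sets, can be mixed into a fair gate with constant weight.

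**Theorem 5.** *For every fixed $\alpha\in(0,1)$, we have $T_\alpha(d)=d^{\tau+o(1)}$. Moreover, $16/13\le\tau<1.95$.*

**Proof:** Lemma 7, with $\eta\le\alpha$ arbitrarily small, gives $T_\alpha(d)\le d^{\tau+o(1)}$.

Suppose that the matching lower bound is false. Then for some $c\in(0,1)$ there are arbitrarily large $d$ for which $T=T_\alpha(d)$ satisfies $d\ge T^{\sigma+c}$. Put
$$\alpha'=\frac{1+\alpha}2,\qquad\beta=\frac{1-\alpha'}2,\qquad\eta=\frac{\beta c}8,\qquad M=T\lceil\log^2T\rceil.$$
Since $T\ge d$, we can make $M$ arbitrarily large. For large $M$ we have three gates of size $M$.

- $G_0$ is the all-ones word, with $\ell=1$. It finishes on every nonempty set.
- $G_1$ is the multiplexer of Lemma 7, with $\ell\ge M^{\sigma-\eta}$. It fails with probability at most $M^{-2}$ at density at least $\eta$.
- $G_2$ consists of $\lceil\log^2T\rceil$ independent copies of the assumed multiplexer, with $\ell=d\ge M^{\sigma+c/2}$. By Lemma 1, it fails with probability at most $M^{-2}$ at density at least $\alpha'$.

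Condition each of $G_1$ and $G_2$ on finishing on $[M]$, which preserves these bounds. Let $G$ choose $G_0,G_1,G_2$ with probabilities $\eta$, $1-\beta-\eta$ and $\beta$, respectively.

We check that $G$ is fair on a set of density $\rho>0$. If $\rho\le\eta$, then $G_0$ alone suffices. If $\eta<\rho<\alpha'$, the failure probability is at most $\beta+M^{-2}\le1-\alpha'<1-\rho$. If $\alpha'\le\rho<1$, it is at most $M^{-2}\le1-\rho$. If $\rho=1$, it is zero.

However, the rate of $G$ is at least
$$\beta(\sigma+c/2)+(1-\beta-\eta)(\sigma-\eta)\ge\sigma+\beta c/2-2\eta>\sigma,$$
which contradicts the definition of $\sigma$. Thus $T_\alpha(d)=d^{\tau+o(1)}$. The bounds on $\tau$ follow from Theorem 4 and Lemma 5. ∎

It remains to pass from unit programs to general ones.

**Proof of Theorem 1:** (a) Let $b=\lceil W/d\rceil\le2W/d$. Cut phase $a$ into $\lceil B_a/b\rceil$ pieces of length at most $b$. This gives at most $2d$ pieces. Take a shortest multiplexer that tolerates density $\alpha/2$ for the unit program whose phases are these pieces. Replace each of its letters by a *slot* of $\lceil2b/\alpha\rceil$ steps, all assigned to the phase containing that piece.

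A set of density at least $\alpha$ has density at least $\alpha/2$ in at least an $\alpha/2$ fraction of the slots. Each such slot has at least $b$ useful steps. Hence the new multiplexer tolerates density $\alpha$. Its length is at most $\lceil2b/\alpha\rceil\,T_{\alpha/2}(2d)=Wd^{\tau-1+o(1)}$.

(b) Let all phases have length $B$, and let $w$ be a multiplexer of length $T$ that tolerates density $\alpha$. We must show that $T\ge Bd^{\tau-o(1)}$. Put $L=\lceil\ln(4d)\rceil+2$. If $B<L$, the claim follows from $T\ge T_\alpha(d)$.

Otherwise, let $s=\lfloor B/L\rfloor\ge B/(2L)$. Cut the steps into $T'=\lceil T/s\rceil$ slots of length $s$, padding the last one. Form a word $w'$ of length $T'$ by sampling one position from each slot, uniformly and independently.

Let $S'$ be a set of slots of density at least $\alpha'=(1+\alpha)/2$, and let $S\subseteq[T]$ consist of their steps. Since $s\le B\le T/d$, we have $|S|\ge\alpha'T-s\ge\alpha T$ for large $d$. So $w$ finishes on $S$ with probability at least $1/2$.

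When it does, fix an occurrence of $1^B\cdots d^B$ in $w|_S$, and call its positions *witnesses*. For each phase $a$, consider the slots strictly between those of its first and last witnesses. These ranges of slots are disjoint and ordered by $a$, and the range of $a$ contains at least $B-2s$ of its witnesses. The probability that none of them is sampled is at most $e^{-(B-2s)/s}\le e^{2-L}\le1/(4d)$. Every slot containing a witness is in $S'$. Hence $w'$ finishes the unit program on $S'$ with probability at least $\frac12\cdot\frac34$.

By Lemma 1, a constant number of copies of $w'$ tolerates density $(1+\alpha')/2$. Theorem 5 gives $T'\ge d^{\tau-o(1)}$, and so $T>s(T'-1)\ge Bd^{\tau-o(1)}$. ∎

## 5 Private Coins and Sparse Schedules

In this section we show that `rmux` is essentially optimal in the worst case if either shared coins or the density assumption is removed. All phases have length $B$.

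### 5.1 Private Coins

When the letters are independent, the adversary learns enough from their marginal distributions. It keeps the execution behind a barrier that moves at constant speed. This is an adaptation of the randomly shifted intervals in the lower bound of [7].

**Proof of Theorem 2:** Let the multiplexer have length $T$, and assume that $d$ is large. Put $\delta=1-\alpha$, $L=\lceil\log(4d)/B\rceil$ and $g=\lfloor d/(2L)\rfloor$. Divide the first $2gL$ phases into consecutive groups $A_1,\dots,A_{2g}$ of $L$ phases each. Since $T\ge d\ge g$, we can divide the steps into $g$ consecutive blocks of at most $2T/g$ steps each.

For $r\in\{0,\dots,g-1\}$, call a step $t$ of block $i$ *$r$-heavy* if $\Pr[w_t\in A_{r+i}]>1/(\delta g)$. The groups are disjoint, so each step is $r$-heavy for fewer than $\delta g$ values of $r$. Fix $r$ for which at most $\delta T$ steps are $r$-heavy. Let $S$ consist of all other steps. It has density at least $\alpha$.

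Let $X_i$ count the steps of $S$ in block $i$ whose letters lie in $A_{r+i}$. It is a sum of independent indicators, with mean at most $2T/(\delta g^2)$. Suppose that $T\le\delta g^2BL/12$. Then the mean is at most $BL/6$, and the Chernoff bound gives $\Pr[X_i\ge BL]\le2^{-BL}\le1/(4d)$. So with probability at least $3/4$, we have $X_i<BL$ for all $i$.

In that case $A_{r+i}$ is incomplete at the end of block $i$, for every $i$. Indeed, by induction no progress is made on this group before block $i$, and completing it takes $BL$ useful steps. Thus the multiplexer fails on $S$ with probability at least $3/4$, a contradiction. Therefore $T>\delta g^2BL/12$, and the overhead is $\Omega(d/L)$. ∎

### 5.2 Sparse Schedules

If the useful steps may be very sparse, the adversary can make any word look like `rmux` with some allocation. We use the technique of choosing a random scale at which a sequence looks stationary [5,6].

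**Proof of Theorem 3:** Let $N=\lfloor(1-\eta)Bd^2\rfloor$. First consider independent letters with a common law $p$. If some $p(a)$ is zero, they never finish. Otherwise, the number $X$ of letters needed to finish is a sum of independent geometric variables, $B$ of them with parameter $p(a)$ for each $a$. For $z>0$, convexity of $x\mapsto\ln(1+z/x)$ gives
$$\mathbb E\,e^{-zX}=\prod_a\Big(\frac{p(a)}{p(a)+e^z-1}\Big)^B\le\prod_a\Big(1+\frac z{p(a)}\Big)^{-B}\le(1+zd)^{-Bd}.$$
Taking $z=\eta/d$, we obtain for large $d$
$$\Pr[X\le N]\le e^{Bd(\eta-\eta^2-\ln(1+\eta))}\le e^{-\eta^2Bd/2}<1/4.\tag{3}$$

Now let $h=\lceil8N\ln d\rceil$, and suppose that the multiplexer has length at least $N^h$. Identify the first $N^h$ steps, in order, with the leaves of a complete $N$-ary tree. Choose a depth uniformly from $\{0,\dots,h-1\}$, and a uniform node $v$ at that depth. Let $S$ contain one uniform leaf below each child $v_1,\dots,v_N$ of $v$, chosen independently.

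Fix a word $w$, and let $p_u$ be the empirical distribution of its letters below a node $u$. Given $v$, the word $w|_S$ has law $p_{v_1}\otimes\cdots\otimes p_{v_N}$. Since $p_v$ is the average of the $p_{v_j}$, the relative entropy of this law with respect to $p_v^{\otimes N}$ equals
$$N\Big(H(p_v)-\frac1N\sum_jH(p_{v_j})\Big),$$
where $H$ is entropy in nats. Its average over $v$ telescopes across the depths, and is at most $N\ln d/h\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance between the two laws is at most $1/4$.

Together with (3), this shows that every fixed word finishes on the random set $S$ with probability less than $1/2$. Averaging over the multiplexer gives a fixed set of $N$ steps on which it finishes with probability less than $1/2$. ∎

## References

1. Anstee, R.P., Rónyai, L., Sali, A.: Shattering news. Graphs and Combinatorics 18, 59–73 (2002)
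2. Awerbuch, B., Azar, Y., Lotker, Z., Patt-Shamir, B., Tuttle, M.: Collaborate with strangers to find own preferences. In: Proc. 17th ACM Symp. on Parallelism in Algorithms and Architectures, pp. 263–269 (2005)
3. Awerbuch, B., Nisgav, A., Patt-Shamir, B.: Asynchronous active recommendation systems. In: Proc. International Conf. on Principles of Distributed Systems (OPODIS). Springer (2007)
4. Chayes, L.: On the absence of directed fractal percolation. J. Phys. A 28 (1995)
5. Drucker, A.: High-confidence predictions under adversarial uncertainty. ACM Trans. on Computation Theory 5(3) (2013)
6. Feige, U., Koren, T., Tennenholtz, M.: Chasing ghosts: competing with stateful policies. In: Proc. 55th IEEE Symp. on Foundations of Computer Science (2014)
7. Gupta, M., Guruswami, V., Singhal, M.: Tight bounds for stream decodable error-correcting codes. arXiv:2407.06446 (2024)
8. Guruswami, V., Li, R.: Coding against deletions in oblivious and online models. arXiv:1612.06335 (2016)
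9. Kanellakis, P.C., Shvartsman, A.A.: Efficient parallel algorithms can be made robust. Distributed Computing 5, 201–217 (1992)
10. Moore, E.F., Shannon, C.E.: Reliable circuits using less reliable relays. J. Franklin Institute 262 (1956)
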